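# Uniform approximation of bandlimited functions by deep ReLU networks with fewer nodes than frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Liu showed that a function on $[0,1]^d$ with bandwidth $M$ and Fourier $L^1$ norm at most one can be approximated uniformly within $\epsilon$ by a ReLU network with about $\log M$ layers and $d\epsilon^{-2}\log^2M$ nodes. At this depth we obtain about $(d\epsilon^{-2+\gamma}+d^{3/2}\epsilon^{-1})\log M$ nodes, where $\gamma$ is a positive constant whenever $M^d$ is bounded by a fixed power of $1/\epsilon$. Thus the Monte Carlo exponent $2$ can be beaten, although no frequency decomposition beats it. The linear dependence on $\log M$ is optimal. For bounded parameters and a range of depths, we also determine the optimal number of weights, up to logarithmic factors, jointly in dimension, bandwidth, accuracy and depth.

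**Keywords:** bandlimited functions; deep ReLU networks; probabilistic polynomials; erasure codes; metric entropy

**Mathematics Subject Classification:** 41A30, 41A46, 41A63

## 1. Introduction

Functions with an integrable Fourier transform are a standard example of neural networks avoiding the curse of dimensionality [3]. Depth also makes high frequencies cheap, as shown in the mean square sense in [6, 15, 19]. Chen and Liu [5] obtained such a result in the uniform norm.

Let $\mathcal B_M$ be the class of real-valued functions
$$f(x)=\int_{[-M,M]^d}\hat f(w)e^{2\pi\mathrm i w\cdot x}\,dw,\qquad C_f:=\int|\hat f(w)|\,dw\le1 .$$
Throughout, $M\ge2$, $0<\epsilon\le1/20$, $\log=\log_2$, and
$$\ell=\log M,\qquad \lambda=\log(1/\epsilon),\qquad \Lambda=\log(d\ell/\epsilon).$$
All implied constants are absolute, and $\tilde O$ also hides a fixed power of $\Lambda$. It does not hide powers of $d$ or $\ell$. We work on $[0,1]^d$. For a bounded domain $D$ with $C_D=\sup_{x\in D}|x|_1$, and for general $C_f$, rescaling gives the same upper bounds with $\max(2,2C_DM)$ and $\epsilon/C_f$ in place of $M$ and $\epsilon$.

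In this notation, the main theorem of [5] gives $\tilde O(\ell)$ layers and
$$\tilde O(d\,\ell^2\epsilon^{-2})\ \text{nodes}.\tag{1.1}$$
The later theorem of Liao, Ming and Yu [11, Theorem 3.6], applied at depth of order $\log(dM)$, also gives (1.1), with fewer logarithmic factors. The rate of Ma and Yang [14] for spectral Barron spaces improves on $\epsilon^{-2}$ for $\mathcal B_M$ only if $M^d<\epsilon^{-2}$. The width-depth bounds for smooth functions [12, 16] use at least about $M^{d/2}$ nodes. None of these lowers the exponent of $\epsilon$ once $M^d\ge\epsilon^{-4}$.

Call $x\mapsto\cos2\pi(w\cdot x+\theta)$ a *wave* if $w\in[-M,M]^d$ and $\theta\in[0,1)$. The bound (1.1) rests on a frequency decomposition, which we use in the following standard form.

**Lemma 1.1.** (cf. [5]) *If $f\in\mathcal B_M$ and $n\ge Cd\epsilon^{-2}\log(dM/\epsilon)$, then some average $F$ of $n$ waves satisfies $|f-F|\le\epsilon/2$ on $[0,1]^d$.*

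This number of waves is essentially optimal (Remark 4.2). Our gains come from evaluating many waves together.

As in [5], a *node* is $\sigma(\sum_ka_ky_k+b)$, where $\sigma(u)=\max(u,0)$ and the $y_k$ are inputs or nodes of earlier layers. Outputs are affine combinations of inputs and nodes. The number of *weights* is the number of nonzero coefficients $a_k$, including those of the outputs. A network is *bounded* if all its weights and biases lie in $[-2,2]$. With a small absolute constant $c_0>0$, put
$$\kappa=2+\frac{d\log M}{\log(1/\epsilon)},\qquad \gamma=\frac{c_0}{\kappa\log^2\kappa}.\tag{1.2}$$

**Lemma 1.2.** *Suppose $\gamma\lambda\ge1$. Every $f\in\mathcal B_M$ can be approximated within $\epsilon$ on $[0,1]^d$ by a network with $O(\ell+\lambda^2)$ layers and $O(\lambda^C\epsilon^{-2+\gamma})$ nodes.*

**Lemma 1.3.** *Let $1\le k\le d$ and $L\ge\ell$ be integers. Any $n$ waves can be approximated simultaneously, each within $\epsilon/4$ on $[0,1]^d$, by a bounded network with $\tilde O(L)$ layers,*
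$$\tilde O\Big(dk\ell+\frac{dn}{k}\Big)\ \text{nodes}\qquad\text{and}\qquad\tilde O\Big(dk\ell+\frac{dn}k+\frac{dn\ell}{L}\Big)\ \text{weights}.$$

These lemmas yield the main theorem.

**Theorem 1.4.** *Let $f\in\mathcal B_M$.*

*(a) There is a network $\Phi$ with $\tilde O(\ell)$ layers and*
$$\tilde O\big(d\,\ell\,\epsilon^{-2+\gamma}+d^{3/2}\ell\,\epsilon^{-1}\big)\ \text{nodes}$$
*such that $\sup_{[0,1]^d}|f-\Phi|\le\epsilon$.*

*(b) For every integer $L\ge\ell$, the same accuracy is reached by a bounded network with $\tilde O(L)$ layers and*
$$\tilde O\Big(\frac{d^2\ell^2}{\epsilon^2L}+\frac{d\ell}{\epsilon^2}+\frac{d^{3/2}\ell}{\epsilon}\Big)\ \text{weights}.$$

For $\epsilon\le d^{-1/2}$, part (a) removes a full factor $\log M$ from (1.1), however large $M$ is. If $M^d\le\epsilon^{-A}$ for any fixed $A$, it gives $O_A(\epsilon^{-2+\gamma'})$ nodes with $\gamma'=\gamma'(A)>0$. In that case, for small $\epsilon$, the depth in Lemma 1.2 is also below the $O(\lambda^2\log(dM))$ of [5].

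**Theorem 1.5.** *Suppose every $f\in\mathcal B_M$ can be approximated within $\epsilon$ on $[0,1]^d$ by a network with at most $U$ nodes, $W$ weights and $L$ layers. Then:*

*(i) $U\ge d\ell/15$.*

*(ii) If $M^d\ge\epsilon^{-12}$, then $WU\ge c\,d^2\ell^2/(\epsilon^2\lambda)$.*

*(iii) If $M^d\ge\epsilon^{-12}$ and the networks are bounded, then $WL\ge c\,d^2\ell^2/(\epsilon^2\Lambda^2)$.*

So the power of $\log M$ in Theorem 1.4(a) is optimal among all ReLU networks. For $M^d\ge\epsilon^{-12}$, Theorem 1.4(b) is optimal among bounded networks, up to powers of $\Lambda$, throughout the range $\ell\le L\le\ell\min(d,\sqrt d/\epsilon)$.

For completeness we record that, on small domains, a routine argument also improves the factor $d$ in (1.1), and that the result is nearly sharp.

**Proposition 1.6.** *Let $C_DM\ge1$ and $L_0=\log(2C_DM)+\lambda^2$. Every $f\in\mathcal B_M$ can be approximated within $\epsilon$ on $D$ with $O(L_0)$ layers and $O(L_0(C_DM/\epsilon)^2\log(2d))$ nodes. If $D=\{|x|_1\le C_D\}$ and $U$ nodes suffice for every $f$, at any depth, then $U+1\ge c\min\{d,(C_DM/\epsilon)^2\}$.*

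Several ingredients come from earlier work. Lemma 1.2 adapts an idea of Alman and Williams [1, 2]: a random polynomial need only be accurate on a concentration window, and can then treat a whole group of terms. Lemma 1.3 combines bit extraction [4, 23] with checksum encoding of linear computations [9] and the decoding of sparse graph codes [13, 18]. We run this decoding on the unit circle, which avoids the second factor $\log M$. We also use Telgarsky's tent maps [20] and medians over shifted grids [12, 16]. The counting in Theorem 1.5(ii) follows [4, 8].

## 2. Proof of Lemmas 1.1 and 1.2

Write $\{u\}$ for the fractional part of $u$ and $\|u\|$ for its distance to $\mathbb Z$. A real value $u$ is passed between subnetworks as the pair $\sigma(u),\sigma(-u)$. The maximum or minimum of two numbers, the absolute value, and $\|\cdot\|$ on $[-1,1]$ are computed exactly by $O(1)$ nodes. By Batcher's sorting network, the median of $m$ numbers costs $O(m\log^2m)$ nodes and $O(\log^2m)$ layers.

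**Lemma 2.1.** ([22]; [7, Proposition III.3]; [17, Theorem 4.1]) *Let $0<\tau<1/2$ and $A\ge2$. The product on $[-2,2]^2$ can be approximated within $\tau$ with $O(\log(1/\tau))$ layers, nodes and weights. The cosine on $[-A,A]$ can be approximated within $\tau$ with $O(\log^2(1/\tau)+\log A)$ layers, nodes and weights. All parameters are $O(1)$.*

Given integers $p,N\ge1$, a shift $c\in\{0,\dots,N-1\}$ and $x\in[0,1]$, put
$$t=2^px+c/N,\qquad \tilde x=2^{-p}\lfloor t\rfloor=\sum_{j=0}^p\beta_j2^{-j},\quad\beta_j\in\{0,1\}.\tag{2.1}$$
Then $\tilde x\in[0,1]$ and $|\tilde x-x|\le2^{-p}$. For each $x$, at most one shift has $\|t\|<1/(2N)$.

**Lemma 2.2.** *There is a network with $O(p)$ layers, nodes and weights, and parameters $O(N)$, which always returns $\|t\|$, and which returns $\beta_0,\dots,\beta_p$ whenever $\|t\|\ge1/(4N)$.*

*Proof.* Let $\Gamma_j(u)=(\|u\|,\|u+(-1)^j/3\|)$. The identity
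$$\|2u\|=\min(2\|u\|,1-2\|u\|)\tag{2.2}$$
turns $\Gamma_j(u)$ into $\Gamma_{j-1}(2u)$. Starting from $2^{-p-2}t\in[0,1/2]$, we obtain $\Gamma_j(2^{-j}t)$ for all $0\le j\le p+2$.

Write $\Gamma_0(t)=(a,a')$ and $v=|a'-\|a+1/3\||$. If $\{t\}=a$, then $v=0$. Otherwise $\{t\}=1-a$ and $v=\min(2a,1/3,1-2a)$. Hence, when $a\ge1/(4N)$,
$$\{t\}=a+\min(1-2a,4Nv).$$

Next let $\rho_j=\{2^{-j}t\}$, so that $\rho_j=(\rho_{j-1}+\beta_{p+1-j})/2$ for $1\le j\le p+1$. The number $|\|u+1/2\|-\|u\||$ is twice the distance from $u$ to $\frac14+\frac12\mathbb Z$. Since $1/3$ has distance $1/6$ from $\frac12\mathbb Z$, we get $|\Gamma_j(u+1/2)-\Gamma_j(u)|_1\ge1/3$ for all $u$. Therefore
$$\beta_{p+1-j}=\min\big(1,\ 3\,|\Gamma_j(2^{-j}t)-\Gamma_j(\rho_{j-1}/2)|_1\big).$$
Each step of this recursion has constant size. □

*Proof of Lemma 1.1.* Draw $w$ with density $|\hat f|$ and let $2\pi\theta=\arg\hat f(w)$. Put any remaining probability on the zero wave $(w,\theta)=(0,1/4)$. The resulting random wave has mean $f$. Let $F$ average $n$ independent copies. By Hoeffding's inequality, $|F-f|>\epsilon/4$ has probability at most $2e^{-n\epsilon^2/32}$ at each point. The function $F-f$ is $4\pi dM$-Lipschitz for the maximum norm. A union bound over a grid of mesh at most $\epsilon/(16\pi dM)$ finishes the proof. □

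*Proof of Lemma 1.2.* We take $c_0=2^{-31}$, without trying to optimize it. The hypothesis gives $\kappa\le\lambda$, and hence $d\le d\ell\le\kappa\lambda\le\lambda^2$. Set
$$s=\lfloor\epsilon^{-\gamma}\rfloor,\qquad R=\frac{\lambda}{2^{12}\log\kappa},\qquad q=\lceil103R\rceil,$$
$$p_0=\lceil\ell+2\log\kappa\rceil+12,\qquad p=p_0+\lceil\lambda+\log d\rceil,\qquad h=d(p+1).$$
Then $R\ge\gamma\lambda\ge1$ and $h=O(\lambda^3)$. Choose $F$ by Lemma 1.1, with $n=O(\lambda^3\epsilon^{-2})$ a multiple of $s$. Split its waves into $n/s$ groups of size $s$, and let $F_g$ be the average of group $g$.

We first work on the grid $\mathcal G=\{0,2^{-p},\dots,1\}^d$, which has at most $2^h$ points. We assume for now that the digits in $x_i=\sum_{j=0}^p\beta_{ij}2^{-j}$ are given.

*Step 1: small random representatives of the phases.* Put $r_i=\sum_{j>p_0}\beta_{ij}2^{p_0-j}\in[0,1]$. Fix a wave $(w,\theta)$. For $j\le p_0$ and $\alpha=w_i2^{-j}$, choose independently
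$$a_{ij}=\begin{cases}\{\alpha\}&\text{with probability }1-\{\alpha\},\\ \{\alpha\}-1&\text{with probability }\{\alpha\}.\end{cases}$$
Since the digits are integers, the affine form
$$y=\theta+\sum_i\sum_{j\le p_0}a_{ij}\beta_{ij}+\sum_iw_i2^{-p_0}r_i\tag{2.3}$$
is always congruent to $w\cdot x+\theta$ modulo $1$.

The last sum in (2.3) has modulus at most $dM2^{-p_0}\le R$. Each $a_{ij}$ has mean zero, modulus at most one, and variance at most $\min(1,M2^{-j})$. So for fixed $x\in\mathcal G$ the middle sum has variance at most $d(\ell+3)\le4\kappa\lambda$. Bernstein's inequality gives
$$\Pr(|y|>3R)\le2\exp\Big(-\frac{R^2}{9\kappa\lambda}\Big)\le2e^{-10\gamma\lambda}\le\frac1{8s}.\tag{2.4}$$

*Step 2: a few polynomials for each group.* Let $P$ be the Taylor polynomial of $\cos2\pi y$ of degree $q-1$. For $|y|\le3R$,
$$|P(y)-\cos2\pi y|\le(6\pi eR/q)^q\le2^{-q}\le\frac1{2s}.$$
Average $P(y)$ over the $s$ waves of group $g$. By (2.4), at each fixed $x\in\mathcal G$ this random polynomial is within $1/(2s)$ of $F_g(x)$ with probability at least $7/8$. The median of $2h+1$ independent copies fails at $x$ with probability at most $2^{2h+1}8^{-h-1}<2^{-h}$. We can therefore fix $2h+1$ polynomials for each group whose median is within $1/(2s)$ of $F_g$ on all of $\mathcal G$.

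*Step 3: all groups share their monomials.* The polynomials involve only the variables $\beta_{ij}$ with $j\le p_0$, and $r_i$. There are $K=d(p_0+2)\le9\kappa^2\lambda$ of these. The number of monomials is at most
$$\binom{K+q}{q}\le\big(e(1+K/q)\big)^q\le(2^{10}\kappa^3)^{q}\le\kappa^{13\cdot104R}\le\frac1\epsilon .$$
The coefficients in (2.3) have modulus at most one. So the absolute coefficients of each polynomial sum to at most $e^{2\pi}(K+1)^q=2^{O(\lambda\log\lambda)}$.

Compute every monomial once, to accuracy $2^{-C\lambda\log\lambda}$, by a binary tree of product networks. This takes $\lambda^{O(1)}/\epsilon$ nodes and $O(\lambda\log^2\lambda)$ layers. For large $C$, each polynomial is then available within $1/(2s)$ as a linear combination of existing nodes. After taking medians, we have outputs $G_g$ with
$$|F_g-G_g|\le1/s\quad\text{on }\mathcal G,\tag{2.5}$$
at a further cost of $\lambda^{O(1)}$ nodes per group.

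*Step 4: sampling the residual.* We have
$$F=\frac sn\sum_gG_g+\frac sn\sum_g(F_g-G_g).$$
Sample $m=\lceil256h/(s\epsilon)^2\rceil$ groups independently and uniformly. By (2.5) and Hoeffding's inequality, the sample mean of $F_g-G_g$ differs from the second term by more than $\epsilon/8$ with probability at most $2e^{-2h}$ at each grid point. Fix a sample for which this happens nowhere on $\mathcal G$.

The sampled groups contain $ms=O(h/(s\epsilon^2))$ waves. Evaluate these one by one, within $\epsilon/8$, using Lemma 2.1. We obtain a network within $\epsilon/4$ of $F$ on $\mathcal G$. It has $O(\ell+\lambda^2)$ layers, and its number of nodes is
$$\lambda^{O(1)}\big(\epsilon^{-1}+n/s+ms\big)=\lambda^{O(1)}\epsilon^{-2+\gamma}.$$

*Step 5: the whole cube.* Apply Lemma 2.2 with $N=2d+1$ to every coordinate of $x\in[0,1]^d$. For each shift, feed the digits to a separate copy of the network above. Each coordinate spoils at most one shift, so at least $d+1$ copies receive the correct digits of a grid point $\tilde x$. For these, $|F(\tilde x)-F(x)|\le2\pi dM2^{-p}\le\epsilon/8$, so their outputs are within $7\epsilon/8$ of $f(x)$. The same is then true of the median of all $2d+1$ outputs. □

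## 3. Proof of Lemma 1.3

Once the digits of $x$ are known, many phases can be computed modulo $1$ at low cost. Repeating this entire computation for $2d+1$ shifts would be too expensive here. Instead, different shifts will compute different symbols of an erasure code.

**Lemma 3.1.** *Let $\Delta=\lceil2\log k\rceil+16$ and $N=512k\Delta$. There are $\Delta$ partitions of $\{0,\dots,N-1\}$ into classes of size $2\Delta$, and a matrix $G\in[-1,1]^{N\times k}$, with the following properties.*

*(a) If $|E|\le k$, then at least half of the elements of $E$ are the only element of $E$ in some class.*

*(b) The rows of $G$ indexed by any class sum to zero, and some $k$ rows of $G$ form the identity matrix.*

*Proof.* Choose the partitions independently and uniformly. Each has $256k$ classes. Fix $E$ of size $j$, where $1\le j\le k$, and reveal the classes of its elements one at a time in each partition. Call a step a collision if the class already contains a revealed element. Given the past, a collision has probability at most $1/256$. So the probability of at least $\Delta j/4$ collisions is at most $2^{\Delta j}256^{-\Delta j/4}=2^{-\Delta j}$.

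As $2^\Delta\ge4N$, we have $\sum_{j\ge1}N^j2^{-\Delta j}<1$. Hence some choice gives fewer than $\Delta j/4$ collisions for every such $E$. Then there are fewer than $\Delta j/2$ pairs (element, partition) in which the element shares its class with another element of $E$. This proves (a).

There are $N/2$ classes in total. The vectors in $\mathbb R^N$ that sum to zero on every class therefore form a space of dimension $r\ge N/2\ge k$. In an $N\times r$ basis matrix, choose $r$ rows with the largest absolute determinant, and change basis so that they form the identity. By Cramer's rule, all entries now lie in $[-1,1]$. Keeping $k$ columns gives (b). □

Let $S=[-1,1]+\mathrm i[-1,1]$. An *estimate* of a complex number $z$ with $|z|=1$ is a pair $(\zeta,r)$ with $\zeta\in S$ and $|\zeta-z|\le r$. We call $r$ its radius. The network will compute both components. Fix a small $\tau>0$. Besides conjugation, we use two operations.

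*Product.* Let $(\zeta,r)$ and $(\zeta',r')$ be estimates of $z$ and $z'$. Compute $\zeta\zeta'$ within $\tau$ and project the result onto $S$. Since $|\zeta\zeta'-zz'|\le r+\sqrt2r'$, this gives an estimate of $zz'$ with radius $r+2r'+\tau$.

*Merge.* Given several estimates $(\zeta_a,r_a)$ of the same $z$, set
$$\operatorname{Re}\zeta=\max\big(-1,\ \max_a(\operatorname{Re}\zeta_a-r_a)\big),$$
and define $\operatorname{Im}\zeta$ in the same way. Then $\operatorname{Re}z-2\min_ar_a\le\operatorname{Re}\zeta\le\operatorname{Re}z$, and likewise for the imaginary part. Thus $(\zeta,3\min_ar_a)$ is an estimate of $z$.

**Lemma 3.2.** *Let $z_0,\dots,z_{N-1}$ have modulus one and product one on every class. Let $T=\lceil\log k\rceil+1$. Suppose we are given estimates of all $z_c$, of which at most $k$ have radius greater than $\tau$. A fixed network with parameters $O(1)$ converts them into estimates that all have radius at most $(18\Delta)^T\tau$. It has $\Delta^{O(1)}\log(1/\tau)$ layers and $k\Delta^{O(1)}\log(1/\tau)$ nodes and weights.*

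*Proof.* In one round, do the following for every $c$. For each of the $\Delta$ classes containing $c$, multiply the estimates of the other members one after another, and conjugate. This gives an estimate of $z_c$. Merge these $\Delta$ estimates with the current one.

Put $\tau_j=(18\Delta)^j\tau$, and let $E_j$ be the set of indices with radius greater than $\tau_j$ after $j$ rounds. Merging with the current estimate ensures $E_{j+1}\subset E_j$. If $c$ is the only element of $E_j$ in some class, that class gives radius at most $6\Delta\tau_j$, so $c\notin E_{j+1}$. By Lemma 3.1(a), $|E_{j+1}|\le|E_j|/2$. Hence $E_T$ is empty. □

*Proof of Lemma 1.3.* Define $\tau$ by $16d^2(18\Delta)^T\tau=\epsilon/4$, so that $\log(1/\tau)=O(\Lambda^2)$. Put
$$p=\lceil\log(100k^2M/\tau)\rceil=\tilde O(\ell),\qquad K=k(p+1).$$
Let $q\ge100(K+1)/\tau$ and $Q\ge4Kq$ be the least powers of two satisfying these inequalities.

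Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. In Steps 1–3 we fix one block, and $x$ and all frequencies are restricted to it.

*Step 1: encoding the frequencies.* Split the $n$ frequencies into $A=\lceil n/k\rceil$ packets of size $k$, padding with zeros. For a packet $w_1,\dots,w_k$, put
$$v_c=\sum_jG_{cj}w_j,\qquad z_c=e^{2\pi\mathrm iv_c\cdot x},\qquad0\le c<N.$$
Then $|v_c|_\infty\le kM$. The $z_c$ have product one on every class, and they include the $k$ numbers $e^{2\pi\mathrm iw_j\cdot x}$.

*Step 2: shift $c$ computes symbol $c$ of every packet.* Apply Lemma 2.2 with shift $c$ to each coordinate, and write $t_{ci}=2^px_i+c/N$. Suppose first that all $\|t_{ci}\|\ge1/(4N)$, so that the digits $\beta_{ij}$ are correct. For the vector $v=v_c$ of a packet, define the integer
$$y=\sum_{i,j}\big\lfloor q\{v^{(i)}2^{-j}\}\big\rfloor\,\beta_{ij}\in[0,Q/4],$$
where $v^{(i)}$ is the $i$th coordinate of $v$. It satisfies
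$$\|y/q-v\cdot x\|\le K/q+k^2M2^{-p}.\tag{3.1}$$

Take the packets in batches of $b\le L$, with integers $y_1,\dots,y_b$. For each batch, form
$$Y=\sum_{a=1}^by_aQ^{-a}\in[0,1/2].$$
This is a linear form in the digits, so it costs one node and at most $K$ weights, each at most one.

Iterating (2.2) gives all the numbers $\|Q^{a-1}Y\|$ with $O(b\log Q)$ layers, nodes and weights. Since the $y_a$ are integers in $[0,Q/4]$,
$$Q\|Q^{a-1}Y\|=\sum_{a'\ge a}y_{a'}Q^{a-a'}\in[y_a,y_a+1].$$
By (3.1), the number $(Q/q)\|Q^{a-1}Y\|\in[0,4K]$ agrees modulo $1$ with the required phase $v_c\cdot x$, up to an error $\tau/50$. Apply the cosine and sine networks, with accuracy $\tau/4$, to $2\pi$ times this number, and project onto $S$. This gives $\zeta_c$ with $|\zeta_c-z_c|\le\tau$.

*Step 3: decoding.* For arbitrary $x$ in the cube, attach to the computed $\zeta_c\in S$ the radius
$$r_c=\tau+3\sum_i\sigma(2-4N\|t_{ci}\|).$$
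If some $\|t_{ci}\|<1/(4N)$, then $r_c\ge3>|\zeta_c-z_c|$. So $(\zeta_c,r_c)$ is an estimate of $z_c$ in every case. Moreover, $r_c>\tau$ requires $\|t_{ci}\|<1/(2N)$ for some $i$, and this happens for at most $k$ shifts. Lemma 3.2 therefore applies to every packet.

*Step 4: joining the blocks.* For each wave, multiply its estimates from the different blocks and the constant $e^{2\pi\mathrm i\theta}$ along a binary tree. The radius bound $(18\Delta)^T\tau$ grows by a factor of at most four per level. The final radius is thus at most $16d^2(18\Delta)^T\tau=\epsilon/4$. Output the real part.

*Step 5: the size.* In one block, the digits cost $O(Nkp)=\tilde O(k^2\ell)$ nodes and weights. The linear forms $Y$ cost
$$N\lceil A/L\rceil K=\tilde O(k^2\ell+nk\ell/L)$$
weights. Everything else in the block, including the nodes $Y$, costs $\tilde O(NA)=\tilde O(n+k)$ nodes and weights. Step 4 costs $\tilde O(dn/k)$. Summing over the blocks gives the stated counts, and the depth is $\tilde O(\ell+L)$.

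All parameters are at most $2^J$ for some $J=O(\Lambda)$. Follow each input and node by a chain of $J$ nodes $u\mapsto\sigma(2u)$, and divide its outgoing weights by $2^J$. Treat biases as weights from a constant node. The network is now bounded, and its size and depth have grown by a factor $O(\Lambda)$. □

## 4. Proof of the theorems

*Proof of Theorem 1.4.* Apply Lemma 1.1 with $n=\tilde O(d\ell/\epsilon^2)$, and then Lemma 1.3 with $k=\min(d,\lceil\sqrt d/\epsilon\rceil)$. Average the outputs. Since
$$dk\ell+dn/k=\tilde O\big(d\ell\epsilon^{-2}+d^{3/2}\ell\epsilon^{-1}\big),$$
this proves (b). If $\gamma\lambda<1$, then $\epsilon^\gamma>1/2$, and the same network with $L=\lceil\ell\rceil$ proves (a). If $\gamma\lambda\ge1$, then (a) follows from Lemma 1.2. □

Call an average of waves *admissible* if all its frequencies lie in $(-M,M)^d$. Multiplying it by $\prod_i\sin(\eta x_i)/(\eta x_i)$ and letting $\eta\to0$ shows that it is a locally uniform limit of members of $\mathcal B_M$. So any network budget that gives accuracy $\epsilon$ on $\mathcal B_M$ gives accuracy $1.1\epsilon$ for every admissible average.

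**Lemma 4.1.** *If $d\ell\ge12\lambda$, there are a set $X\subset[0,1]^d$ with $|X|\le4^{d\ell}$ and at least $2^{c\,d^2\ell^2/(\lambda\epsilon^2)}$ admissible averages, any two of which differ by at least $6\epsilon$ at some point of $X$.*

*Proof.* Let $J=\lfloor(\ell+1)/2\rfloor$ and $B=dJ$. Then $d\ell\ge B\ge d\ell/3\ge4\lambda$. Order the $B$ indices $a=(i,j)$, with $1\le i\le d$ and $0\le j<J$, lexicographically. With $\mathbf e_i$ the standard basis, put $w_a=4^j\mathbf e_i$ and $x_a=4^{-j-1}\mathbf e_i$. Then $w_a\cdot x_a=1/4$, and $w_a\cdot x_{a'}\in\mathbb Z$ for $a'<a$. For a set $T$ of indices, let
$$X=\Big\{\sum_a\beta_ax_a:\beta_a\in\{0,1,2,3\}\Big\},\qquad\chi_T(x)=\exp\Big(2\pi\mathrm i\sum_{a\in T}w_a\cdot x\Big).$$
The frequency of $\chi_T$ lies in $[0,M)^d$. On $X$ the following two facts hold.

1. $\chi_T$ does not depend on the digits before $\min T$, and increasing $\beta_{\min T}$ by one multiplies it by $\mathrm i$.
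2. If $T\ne T'$, then $\chi_T\overline{\chi_{T'}}$ has mean zero over the single digit with index $\min(T\triangle T')$.

Put $\nu=\lfloor2\log(1/(18\epsilon))\rfloor\ge0$ and $m=\lfloor B/(2\nu+2)\rfloor\ge B/(8\lambda)$. Split the indices into consecutive intervals $I_1<\dots<I_m<I_*$, with $|I_r|=\nu+1$ and $|I_*|\ge B/2$. Let $\mathcal T_r$ consist of the $2^\nu$ subsets of $I_r$ that contain $\min I_r$. Put $\mathcal T=\bigcup_r\mathcal T_r$ and $n=|\mathcal T|=m2^\nu$. For each map $\omega$ from $\mathcal T$ to the subsets of $I_*$, define the admissible average
$$g_\omega=\frac1n\operatorname{Re}\sum_{T\in\mathcal T}\chi_{T\cup\omega(T)}.$$

Suppose $\omega$ and $\omega'$ differ at $n/2$ or more arguments. The function $\delta_T=\chi_{\omega(T)}-\chi_{\omega'(T)}$ depends only on the digits in $I_*$. By fact 2, $|\delta_T|^2$ has mean $2$ when $\omega(T)\neq\omega'(T)$. Fix these digits so that $\sum_T|\delta_T|^2\ge n$, and put
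$$h_r=\sum_{T\in\mathcal T_r}\delta_T\chi_T,\qquad\Sigma_r=\sum_{T\in\mathcal T_r}|\delta_T|^2\le2^{\nu+2}.$$

Now choose the digits in $I_m,I_{m-1},\dots,I_1$, in that order. By fact 2, the mean of $|h_r|^2$ over the digits in $I_r$ is $\Sigma_r$. By fact 1, we can rotate $h_r$ by any power of $\mathrm i$, and subsequent choices do not change it. We can therefore arrange
$$\operatorname{Re}h_r\ge\sqrt{\Sigma_r/2}\ge2^{-\nu/2}\Sigma_r/3\qquad\text{for all }r.$$
At the resulting point, $g_\omega-g_{\omega'}\ge2^{-\nu/2}/3\ge6\epsilon$.

There are $2^{n|I_*|}$ maps $\omega$. At most $2^{n+n|I_*|/2}$ of them differ from a given one at fewer than $n/2$ arguments. A greedy choice gives at least $2^{n(|I_*|/2-1)}\ge2^{nB/8}$ separated functions. Finally, $n\ge cB/(\lambda\epsilon^2)$. □

**Remark 4.2.** A combination of $n$ waves whose absolute coefficients sum to at most $2$ can be specified within $\epsilon$ by $O(n(d\log(dM/\epsilon)+\log n))$ bits. So when $M^d\ge\epsilon^{-12}$, Lemma 4.1 shows that a frequency decomposition as in [5] needs at least $c\,d\ell\epsilon^{-2}\Lambda^{-C}$ terms in the worst case. No construction that spends a node on each of these terms can give the power saving in Theorem 1.4(a).

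*Proof of Theorem 1.5.* After deleting nodes that do not feed the output, we may assume $L\le U\le W$.

(i) Let $m=\lceil M\rceil-1$, and let $\Phi$ approximate $g(x)=d^{-1}\sum_i\cos(2\pi mx_i)$ within $1/10$. The activation patterns divide the cube into at most $2^U$ convex sets, and $\Phi$ is affine on each. We have $g=1$ on the grid $\{0,1/m,\dots,1\}^d$.

If two grid points have the same pattern, then $g\ge4/5$ on the segment joining them. The mean of $g$ on this segment is the fraction of coordinates in which the two points agree. So they differ in at most $d/5$ coordinates, and each pattern contains at most
$$\sum_{j\le d/5}\binom djm^j\le2^{0.73d}(m+1)^{d/5}\le(m+1)^{0.93d}$$
grid points. Hence $U\ge0.07\,d\log(m+1)\ge d\ell/15$.

(ii) By (i) and the hypothesis, $d\ell$ and $\lambda$ are $O(U)$. The networks approximating the functions of Lemma 4.1 take values in $[-1.1,1.1]$ and are pairwise more than $3\epsilon$ apart on $X$.

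There are $(U+d+1)^{O(W)}=2^{O(WU)}$ possible graphs. Fix one; it has at most $2W+1$ parameters. For each $x\in X$ and each formal activation pattern, the pre-activations and the output are polynomials in the parameters of degree at most $U+1$. Collect all these pre-activation polynomials, together with the output polynomials minus $j\epsilon$ for integers $|j|\le2/\epsilon$. This gives $2^{O(U)}$ polynomials. Their signs determine the true activation pattern, and the output within $\epsilon$, at every point of $X$.

By Warren's theorem [21], in the form used in [4], $P$ polynomials of degree at most $q$ in $r\le P$ variables have at most $2(2ePq/r)^r$ sign vectors. If $r>P$, the trivial bound $2^P$ suffices. So there are at most $2^{O(WU)}$ separated networks, and Lemma 4.1 gives (ii).

(iii) We may assume $W\le d^2\ell^2/\epsilon^2$. In a bounded network, the values in layer $j$ are at most $(2W+2)^j$ on the cube. By induction on the layers, changing each parameter by at most $\delta$ within $[-2,2]$ changes the output by at most $(L+1)(2W+2)^{L+1}\delta$. Counting graphs and rounded parameters gives a uniform $\epsilon$-net of all these networks with $2^{O(WL\Lambda)}$ elements. Lemma 4.1 gives (iii). □

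*Proof of Proposition 1.6.* Sample $F$ as in the proof of Lemma 1.1. Symmetrization and the contraction principle [10, Theorem 4.12] give, with independent random signs $\varsigma_j$,
$$\mathbb E\sup_D|F-f|\le\frac2{\sqrt n}+\frac{8\pi C_D}{n}\,\mathbb E\Big|\sum_j\varsigma_jw_j\Big|_\infty\le C\,C_DM\sqrt{\frac{\log(2d)}n}.$$
Evaluating each wave by Lemma 2.1 proves the upper bound.

For the lower bound we may assume $d\ge2$. Let $q$ be the largest power of two with $2q\le d$, and let $h_1,\dots,h_q$ be the rows of a Hadamard matrix. For $z,y\in\mathbb R^q$, consider the admissible average
$$g(z,y)=\frac1q\sum_j\sin(\pi Mh_j\cdot z)\sin(\pi Mh_j\cdot y).$$
Set the remaining coordinates to zero. Suppose $m=U+1\le\min\{q/2,(\pi C_DM/(40\epsilon))^2\}$.

A network with $U$ nodes depends on $y$ only through $m$ linear forms. Let $P$ be the orthogonal projection onto their span. Some $a$ has $|P\mathbf e_a|_2^2\le m/q$. Then $v=\mathbf e_a-P\mathbf e_a$ satisfies $v_a\ge1/2$, $|v|_2\le1$ and $|v|_1\le2\sqrt m$.

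Take $\mu=10\epsilon$, $z=\mathbf e_a/(2M)$ and $y=\mu v/(\pi M)$. Both $(z,0)$ and $(z,y)$ lie in $D$, and the network has the same value at these points. But $g(z,0)=0$, while $|\sin u-u|\le u^2/2$ gives $g(z,y)\ge\mu v_a-\mu^2/2\ge2.5\epsilon$. This contradicts accuracy $1.1\epsilon$. □

## 5. Conclusions

Evaluating the terms of a frequency decomposition together improves the uniform approximation theorem of [5] at essentially the same depth. The number of nodes becomes linear in $\log M$, which is optimal. It falls below the Monte Carlo rate by a power of $\epsilon$ whenever $M^d$ is polynomial in $1/\epsilon$. For bounded networks, the optimal number of weights is $d^2\log^2M/(\epsilon^2L)$, up to logarithmic factors, in the range stated after Theorem 1.5.

We have not determined the best exponent of $\epsilon$ for the number of nodes, and our gain $\gamma$ tends to zero as $\kappa$ grows. We also do not know whether the term $d^{3/2}\ell/\epsilon$ in Theorem 1.4(a) is necessary. Because of it, (1.1) remains the better node bound when $d$ is much larger than $\ell^2/\epsilon^2$.
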